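# Mistake Bounds of Optimal Order for Null Space and Orthogonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Null space LDA (NLDA) and orthogonal LDA (OLDA) extend linear discriminant analysis to data whose dimension exceeds the sample size. Ye and Xiong (2006) proved that the two agree under a rank condition. They also compared them by experiment with uncorrelated LDA (ULDA), regularized OLDA (ROLDA), and support vector machines (SVM).

In this paper, we determine how far any classifier can improve on NLDA in the worst case, when the dimension is unrestricted and each point is classified using the points before it. Suppose that each of $k$ classes has diameter at most $R$, and that NLDA, applied to the whole sequence, places the classes at least $\rho>0$ apart. We show that NLDA makes $O(kR^2/\rho^2)$ mistakes on previously seen classes, with no logarithmic factor. For $\rho\le R/2$, every classifier can be forced to make $\Omega(kR^2/\rho^2)$ mistakes. The upper bound also holds for OLDA on linearly independent data, and a regularized version applies when there is no null space. The competing methods are not optimal in this sense. For $k\ge3$ and $R\ge8\rho$, two standard hard-margin SVMs lose factors of order at least $k$ and $k^2$. ROLDA, with any fixed positive lower limit on its parameter, loses a factor exponential in $k$. ULDA has no finite bound.

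**Keywords:** linear discriminant analysis, null space, mistake bound, lower bound, regularization

## 1. Introduction

Linear discriminant analysis (LDA) looks for directions in which the classes are far apart relative to their spread. For text, images, and gene expression data, the sample is often so small that some directions have no within-class spread at all. Null space LDA (Chen et al., 2000; Huang et al., 2002) projects onto these directions. Every class then collapses to one point, known as its common vector (Cevikalp et al., 2005) or its *pile* (Ahn and Marron, 2010). Uncorrelated LDA and orthogonal LDA (Ye, 2005) instead use the pseudo-inverse of the total scatter matrix. They differ from each other only by an orthogonalization step.

Ye and Xiong (2006) showed that NLDA and OLDA are equivalent under a rank condition C1, which holds for linearly independent data. They suggested that orthogonalization may protect against overfitting, and they introduced ROLDA to improve the accuracy further. Their evidence on accuracy is experimental. It leaves open what NLDA and OLDA guarantee, and whether another method can guarantee more.

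We study these questions by counting mistakes on an arbitrary sequence, with the classifier retrained after each point. The closest earlier result is due to Liang and Recht (2023), with a precursor in Bernstein (1992). They show that the minimum-norm interpolant of labels $\pm1$ makes at most $B^2\|w\|^2$ mistakes, where $B$ bounds the norms of the points and $w$ is the final interpolant. For two classes, NLDA is this classifier with an intercept, and their argument gives $4R^2/\rho^2$. Here $R$ is the largest class diameter and $\rho$ is the least distance between the final piles.

For $k$ classes, summing that argument over pairs gives order $k^2R^2/\rho^2$. Determinant potentials, as used for the second-order perceptron (Cesa-Bianchi et al., 2005), introduce the logarithm of a volume ratio. The multiclass perceptron has an optimal bound in terms of its own margin (Crammer and Singer, 2003; Beygelzimer et al., 2019), but that margin can be much smaller than $\rho$.

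We show that the optimal order is $kR^2/\rho^2$, and that NLDA attains it without modification or tuning. The results are as follows.

- NLDA makes $O(R^2\sum_i\rho_i^{-2})$ mistakes, where $\rho_i>0$ is the distance from the $i$-th pile to its nearest neighbor. The main tool is an inequality for shrinking metrics. We prove it by adapting the random hierarchy that Thorup and Zwick (2006) used for graph emulators.
- When the dimension is unrestricted and the prescribed margins are at most $R/2$, no classifier improves this bound by more than an absolute constant. For two classes, NLDA also has the best leading constant among deterministic classifiers.
- A regularized rule satisfies a similar bound, in terms of Mahalanobis distances, on any data with distinct centroids. This bound also has optimal order, over the range given in Theorem 5.2.
- ULDA, ROLDA with its parameter bounded away from zero, and two hard-margin SVMs can all do much worse, even when C1 holds. Table 1 gives the comparison.

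| Method | Worst-case number of mistakes | Source |
|---|---|---|
| Any classifier | $\Omega(kR^2/\rho^2)$ | Theorem 4.1 |
| NLDA and OLDA | $\Theta(kR^2/\rho^2)$ | Theorems 3.1 and 4.1 |
| Hard-margin SVM, one against one | $\Omega(k^2R^2/\rho^2)$ | Theorem 6.3 |
| Hard-margin SVM, joint | $\Omega(k^3R^2/\rho^2)$ | Theorem 6.4 |
| ROLDA with $\lambda\ge\lambda_0>0$ | at least $(R/(4\rho))^{k-2}-1$ | Theorem 6.2 |
| ULDA | unbounded | Theorem 6.1 |

Table 1: Results for sequences with affinely independent piles, in unrestricted dimension, for $k\ge3$ and $R\ge8\rho$.

Section 2 describes the methods and the sequential setting. Sections 3 and 4 prove the upper and lower bounds. Regularization is treated in Section 5 and the competing methods in Section 6. Section 7 concludes.

## 2. Null Space and Orthogonal LDA

Let $a_1,\dots,a_n\in\mathbb R^m$ have labels $y_1,\dots,y_n$, with each of the classes $1,\dots,k$ present and $k\ge2$. Let $n_j$ and $c_j$ be the size and centroid of class $j$, and let $c$ be the global centroid. The scatter matrices are

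$$S_w=\frac1n\sum_{r=1}^n(a_r-c_{y_r})(a_r-c_{y_r})^T,\qquad S_b=H_bH_b^T,\qquad S_t=S_w+S_b,$$

where the $j$-th column of $H_b$ is $\sqrt{n_j/n}\,(c_j-c)$.

We use the algorithms of Ye and Xiong (2006). Each computes a matrix $G$ and applies the nearest neighbor rule (1-NN) after the map $x\mapsto G^Tx$. Table 2 determines $G$ up to an orthogonal factor on the right, which does not affect 1-NN.

| Method | Column space of $G$ | Normalization |
|---|---|---|
| NLDA | $\operatorname{range}(S_t)\cap\operatorname{null}(S_w)$ | $G^TG=I$ |
| OLDA | $\operatorname{range}(S_t^+S_b)$ | $G^TG=I$ |
| ULDA | $\operatorname{range}(S_t^+S_b)$ | $G^TS_tG=I$ |
| ROLDA | $\operatorname{range}((S_t+\lambda I)^{-1}S_b)$, with $\lambda>0$ | $G^TG=I$ |

Table 2: The four transformations.

The final eigenvector step of NLDA discards nothing, because $S_b$ agrees with $S_t$ on the stated space and is positive definite there. Ye and Xiong consider two conditions:

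- **C1:** $\operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w)$.
- **C2:** the data points are linearly independent.

### 2.1 Piles and Margins

The range of $S_w$ is spanned by the differences of points in the same class. Let $Q$ be the orthogonal projector onto $\operatorname{null}(S_w)$. It sends every point of class $j$ to the pile $p_j=Qc_j$. Define the *margins* and the *diameter* by

$$\rho_i=\min_{j\ne i}\|p_i-p_j\|,\qquad \rho=\min_i\rho_i,\qquad R=\max_{y_r=y_s}\|a_r-a_s\|.$$

We say that condition **C1⁺** holds if the piles are affinely independent. The next lemma collects the geometry that we need. Part (b) is the equivalence of Ye and Xiong.

**Lemma 2.1** *(a) NLDA assigns $x$ to a class $j$ that minimizes $\|Qx-p_j\|$. (b) Under C1, the column spaces of NLDA, OLDA, and ULDA coincide. (c) C2 implies C1⁺. Condition C1⁺ implies C1 and $\operatorname{rank}(S_b)=k-1$, and it passes to subsets of the data.*

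**Proof** Let $U$ be the column space of NLDA. Since $\operatorname{range}(S_t)=\operatorname{range}(S_w)+\operatorname{range}(S_b)$, we have

$$U=Q\operatorname{range}(S_b)=\operatorname{span}\{p_i-p_j\},\qquad \dim U=\operatorname{rank}(S_t)-\operatorname{rank}(S_w).$$

For $a$ in class $j$, the vectors $x-a$ and $Qx-p_j$ have the same projection onto $U$. The component of $Qx-p_j$ orthogonal to $U$ does not depend on $j$. This gives (a).

Every $v\in U$ satisfies $v=S_t^+S_tv=S_t^+S_bv$. Under C1 we have $\dim U=\operatorname{rank}(S_b)$, so $U=\operatorname{range}(S_t^+S_b)$. This gives (b).

For (c), note that $\dim U\le\operatorname{rank}(S_b)\le k-1$, and that C1⁺ means $\dim U=k-1$. Under C2, $\dim U\ge(n-1)-(n-k)=k-1$. Finally, the projector $Q'$ of a subset satisfies $QQ'=Q$. An affine dependence among the piles of the subset would therefore give one among the $p_j$. ∎

In our examples we check margins as follows. Suppose that the orthogonal projection onto a subspace is constant on each class. That subspace lies in $\operatorname{null}(S_w)$, so the piles are at least as far apart as the projected classes. If the projected classes are affinely independent, then C1⁺ holds.

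Throughout, the symbols $e$ and $g$, with distinct subscripts or primes, denote orthonormal vectors. The dimension of each example is finite and as large as needed.

### 2.2 Sequential Classification

In round $r$, a classifier is trained on the first $r-1$ labeled points and predicts the label of $a_r$. We do not count the $k$ rounds in which a class appears for the first time. Let $M$ be the number of mistakes in the other rounds. Ties may be broken in any way. The quantities $R$ and $\rho_i$ always refer to the whole sequence.

By Lemma 2.1(a), Algorithm 1 carries out NLDA in this setting. A round costs $O(mn)$ operations, so the entire run costs $O(mn^2)$, the same order as one batch computation.

> **Algorithm 1: Sequential NLDA**
>
> Start with an empty list $\mathcal U$ of orthonormal vectors. In round $r$:
>
> 1. $x\leftarrow a_r-\sum_{u\in\mathcal U}uu^Ta_r$.
> 2. Predict the class of the stored pile nearest to $x$, if there is one, and receive $y_r$.
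> 3. If class $y_r$ is new, store $p_{y_r}\leftarrow x$.
> 4. $z\leftarrow x-p_{y_r}$.
> 5. If $z\ne0$, add $u=z/\|z\|$ to $\mathcal U$ and replace each stored pile $p_j$ by $p_j-uu^Tp_j$.

## 3. Mistake Bound for NLDA and OLDA

In this section, we first show that each mistake moves two piles toward each other. We then bound the total amount of such movement. We assume that $\rho>0$.

Let $b_j$ be the first point of class $j$. Let $Q_r$ be the projector computed from the first $r-1$ points, so that $Q_1=I$ and $Q_{n+1}=Q$. Put

$$z_r=Q_r(a_r-b_{y_r}),\qquad u_r=z_r/\|z_r\|,$$

with $u_r=0$ if $z_r=0$. For all classes, including those not yet seen, define

$$d_r(i,j)=\|Q_r(b_i-b_j)\|,\qquad f_r(i)=u_r^Tb_i.$$

Round $r$ adds the vector $a_r-b_{y_r}$ to the range of $S_w$. Hence $Q_{r+1}=Q_r-u_ru_r^T$, and

$$d_{r+1}(i,j)^2=d_r(i,j)^2-(f_r(i)-f_r(j))^2. \tag{1}$$

In particular, $d_r(i,j)\ge d_{n+1}(i,j)\ge\max(\rho_i,\rho_j)$ for $i\ne j$.

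**Lemma 3.1** *Suppose that NLDA predicts $j$ in a counted round $r$ with $y_r=i\ne j$. Then $0<\|z_r\|\le R$ and*

$$(f_r(i)-f_r(j))^2\ge\frac{d_r(i,j)^4}{4\|z_r\|^2}.$$

**Proof** Let $v=Q_r(b_j-b_i)$. Lemma 2.1(a) gives $\|z_r-v\|\le\|z_r\|$, that is, $2z_r^Tv\ge d_r(i,j)^2>0$. Also $z_r^Tv=\|z_r\|(f_r(j)-f_r(i))$ and $\|z_r\|\le\|a_r-b_i\|\le R$. ∎

By Eq. (1), such a mistake gives

$$d_{r+1}(i,j)^{-2}-d_r(i,j)^{-2}\ge\frac1{4\|z_r\|^2}. \tag{2}$$

Each pair of classes therefore accounts for at most $4R^2/\rho^2$ mistakes. This is the argument of Liang and Recht (2023) in the present notation.

To obtain a bound linear in $k$, we must show that the $\binom k2$ pairs cannot all use their allowances in separate rounds. The next lemma does this using only the triangle inequality.

**Lemma 3.2** *Let $d_1,\dots,d_{n+1}$ be pseudometrics on a finite set $X$, and let $f_1,\dots,f_n$ be real functions on $X$ that satisfy Eq. (1). For $s>0$, define*

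$$\varphi_r(s)=\max\{(f_r(i)-f_r(j))^2:\ i,j\in X,\ d_r(i,j)\le s\},$$

*with value zero if $X$ is empty. Then $\sum_{r=1}^n\varphi_r(s)\le280\,|X|\,s^2$.*

**Proof** We construct a small set of links through which every close pair can be joined in every round.

*The links.* Let $X_0=X$. Form $X_{\ell+1}$ by keeping each element of $X_\ell$ independently with probability $1/36$. Almost surely, $X_\ell$ is empty for large $\ell$.

Fix $\ell$ and $v\in X_\ell$. List the elements $w\in X_\ell$ for which $d_r(v,w)\le3^\ell s$ in some round $r\le n$. Put $v$ first, and order the others by the first round in which this inequality holds, breaking ties by a fixed order on $X$. Cut the list just after its first member of $X_{\ell+1}$, or keep the whole list if it has no such member. For each retained $w\ne v$, call the ordered pair $(v,w)$ a *link of level $\ell$*.

Given $X_\ell$, the $h$-th element after $v$ is retained with probability $(35/36)^h$. These probabilities sum to at most $35$. The number $N_\ell$ of links of level $\ell$ thus satisfies

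$$\mathbb E N_\ell\le35\,|X|\,36^{-\ell}. \tag{3}$$

Call a link $(v,w)$ of level $\ell$ *active* in round $r$ if $d_r(v,w)\le3^\ell s$. Once active, a link stays active. Let $E_{\ell,r}$ be the sum of $(f_r(v)-f_r(w))^2$ over the active links of level $\ell$. For each link, Eq. (1) telescopes from the round in which it becomes active. Hence

$$\sum_{r=1}^nE_{\ell,r}\le N_\ell\,9^\ell s^2. \tag{4}$$

*Joining a pair.* We claim that if $i,j\in X_\ell$ and $d_r(i,j)\le3^\ell s$, then

$$|f_r(i)-f_r(j)|\le\sum_{h\ge\ell}\sqrt{2E_{h,r}}. \tag{5}$$

We use downward induction on $\ell$, starting from an empty level. The claim is immediate if $i=j$, or if $(i,j)$ or $(j,i)$ is a link of level $\ell$.

Otherwise, $j$ occurs on the list of $i$ after the cut. The last retained element $i'$ of that list belongs to $X_{\ell+1}$ and precedes $j$. By the ordering of the list, $d_r(i,i')\le3^\ell s$. So either $i'=i$, or $(i,i')$ is an active link. Define $j'$ from the list of $j$ in the same way. Links starting at $i$ and at $j$ are distinct, so

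$$|f_r(i)-f_r(i')|+|f_r(j)-f_r(j')|\le\sqrt{2E_{\ell,r}}.$$

The triangle inequality gives $d_r(i',j')\le3^{\ell+1}s$. The induction hypothesis applies to $i'$ and $j'$, and Eq. (5) follows.

*Summation.* Apply Eq. (5) with $\ell=0$, then Minkowski's inequality, and then Eq. (4):

$$\Big(\sum_r\varphi_r(s)\Big)^{1/2}\le\sum_{\ell\ge0}\Big(2\sum_rE_{\ell,r}\Big)^{1/2}\le s\sum_{\ell\ge0}3^\ell\sqrt{2N_\ell}.$$

The left side is not random. By Eq. (3) and Jensen's inequality, the expectation of the right side is at most

$$s\sqrt{70|X|}\,\sum_{\ell\ge0}2^{-\ell}=s\sqrt{280|X|}.$$

Squaring completes the proof. ∎

Integrating over the scale $s$ gives the main result.

**Theorem 3.1** *On every sequence with $\rho>0$, the number of mistakes of NLDA satisfies*

$$M\le2240\,R^2\sum_{i=1}^k\frac1{\rho_i^2}\le2240\,\frac{kR^2}{\rho^2}.$$

*The same bound holds for OLDA if the sequence satisfies C1⁺, and in particular if it satisfies C2.*

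**Proof** If $R=0$, then $M=0$ by Lemma 3.1, so assume that $R>0$. Define $\varphi_r(s)$ using all $k$ classes, and let $K(s)=\{i:\rho_i\le s\}$. Two distinct classes with $d_r(i,j)\le s$ both belong to $K(s)$. Lemma 3.2 with $X=K(s)$ therefore gives

$$\sum_r\varphi_r(s)\le280\,|K(s)|\,s^2.$$

Suppose that round $r$ is a mistake involving classes $i$ and $j$, and write $d=d_r(i,j)$. By Lemma 3.1, $\varphi_r(s)\ge d^4/(4R^2)$ for all $s\ge d$. Hence

$$\int_0^\infty4s^{-5}\varphi_r(s)\,ds\ge\frac1{4R^2}.$$

Summing over the rounds, we obtain

$$\frac M{4R^2}\le1120\int_0^\infty|K(s)|\,s^{-3}\,ds=560\sum_{i=1}^k\rho_i^{-2}.$$

Under C1⁺, Lemma 2.1 shows that OLDA and NLDA compute the same distances in every round. ∎

**Remark 1** The bound does not involve $m$, $n$, the class sizes, or the largest distance between classes. It also has the usual consequence for independent samples. Suppose that samples from a distribution on $k$ classes almost surely have diameter at most $R$ and pile distances at least $\rho$. Then NLDA trained on $N$ points, with $N$ uniform on $\{0,\dots,n-1\}$, has expected test error at most $(k+2240kR^2/\rho^2)/n$. We make no claim here about a fixed training size.

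## 4. Lower Bound for Arbitrary Classifiers

We next show that Theorem 3.1 has the right dependence on each margin. The two smallest margins of a data set are always equal, so we prescribe them to be equal. The construction uses independent copies of the standard orthogonal example for the perceptron (see Beygelzimer et al., 2019).

**Theorem 4.1** *Let $0<\gamma_1=\gamma_2\le\gamma_3\le\dots\le\gamma_k\le R/2$. For every classifier, possibly randomized, there is a sequence satisfying C2, with diameter at most $R$ and with $\rho_i\ge\gamma_i$ for all $i$, on which*

$$\mathbb EM\ge\frac{R^2}6\sum_{i=1}^k\frac1{\gamma_i^2}.$$

**Proof** For $h=1,\dots,\lfloor k/2\rfloor$, let $L_h=\lfloor2R^2/\gamma_{2h}^2\rfloor$ and present the block of points

$$Rg_h+\frac R{\sqrt2}\,e_{h,l},\qquad l=1,\dots,L_h.$$

Give the first two points the labels $2h-1$ and $2h$. Give each remaining point one of these two labels by an independent fair coin. If $k$ is odd, let class $k$ be the single point $Rg_0$. Condition C2 holds, and the diameter is at most $R$.

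Let $v_h=L_h^{-1/2}\sum_l\pm e_{h,l}$, where the sign records the label. The projection onto the span of all the $g_h$ and $v_h$ is constant on each class. It separates classes $2h-1$ and $2h$ by $R\sqrt{2/L_h}\ge\gamma_{2h}$, and all other pairs by at least $\sqrt2R$. Thus $\rho_i\ge\gamma_i$ for every outcome of the coins.

Each randomly labeled point is misclassified with probability at least $1/2$. Since $R^2/\gamma_{2h}^2\ge4$, we have $L_h-2\ge R^2/\gamma_{2h}^2$. The ordering of the $\gamma_i$ gives $\sum_i\gamma_i^{-2}\le3\sum_h\gamma_{2h}^{-2}$. The stated bound therefore holds on average over the labels, and hence for some fixed labeling. ∎

### 4.1 The Leading Constant for Two Classes

We have not optimized the constants above. For two classes, the gap can be closed asymptotically.

**Theorem 4.2** *Let $k=2$ and $0<\gamma\le R/2$. On sequences with diameter at most $R$ and margin at least $\gamma$, NLDA satisfies*

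$$M-2\ln(M+1)\le2R^2/\gamma^2.$$

*Every deterministic classifier makes at least $\lfloor2R^2/\gamma^2\rfloor-2$ mistakes on some such sequence. Thus NLDA is optimal among deterministic classifiers up to a factor $1+o(1)$ as $R/\gamma\to\infty$.*

**Proof** For the lower bound, use the points of Theorem 4.1, and choose each label after the second to contradict the prediction.

For the upper bound, let $\mathcal M_j$ be the set of mistake rounds with label $j$, and let $M_j=|\mathcal M_j|$. For $r\in\mathcal M_j$, the positive number $\|z_r\|$ is at most the distance from $a_r$ to the affine hull of $b_j$ and the earlier misclassified points of class $j$. Hence

$$\prod_{r\in\mathcal M_j}\|z_r\|^2\le\det(D^TD),$$

where $D$ has the columns $a_r-b_j$ for $r\in\mathcal M_j$.

The unnormalized scatter matrix of these $M_j+1$ points is $D(I-\mathbf 1\mathbf 1^T/(M_j+1))D^T$. Its $M_j$ nonzero eigenvalues have product $\det(D^TD)/(M_j+1)$. Its trace is the sum of the squared pairwise distances divided by $M_j+1$, which is at most $M_jR^2/2$. The inequality of arithmetic and geometric means gives

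$$\det(D^TD)\le(M_j+1)(R^2/2)^{M_j}.$$

Using $x\ge1+\ln x$, we conclude that

$$\sum_{r\in\mathcal M_j}\frac{R^2}{2\|z_r\|^2}\ge M_j-\ln(M_j+1).$$

By Eq. (2), the left sides for $j=1,2$ sum to at most $2R^2/\gamma^2$. ∎

## 5. Regularized Null Space LDA

Theorem 3.1 says nothing when two piles coincide, as they do whenever $S_w$ is nonsingular. We remove this restriction by giving each point a private coordinate, a device familiar from the analysis of the perceptron (Freund and Schapire, 1999).

Fix $\mu>0$. Given $N$ training points, *regularized NLDA* assigns $x$ to a class that minimizes

$$(x-c_j)^T(NS_w+\mu I)^{-1}(x-c_j)+\frac1{n_j}, \tag{6}$$

where $c_j$, $n_j$, and $S_w$ are computed from those points. Apart from the term $1/n_j$, this is the nearest centroid rule of regularized LDA (Friedman, 1989), versions of which are used for streaming data (Hayes and Kanan, 2020). Unlike ROLDA, it keeps the regularized Mahalanobis metric. For the whole sequence, define

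$$\Delta_i^2=\min_{j\ne i}\,(c_i-c_j)^T\Big(S_w+\frac\mu nI\Big)^{-1}(c_i-c_j).$$

**Theorem 5.1** *On every sequence whose class centroids are distinct, regularized NLDA satisfies*

$$\frac Mn\le2240\Big(2+\frac{R^2}\mu\Big)\sum_{i=1}^k\frac1{\Delta_i^2}.$$

**Proof** Replace $a_r$ by $\tilde a_r=(a_r,\sqrt\mu\,e_r)\in\mathbb R^{m+n}$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Let $A=[a_1,\dots,a_n]$.

For the first $N$ points, the within-class differences span the vectors $(A\alpha,\sqrt\mu\,\alpha)$, where $\alpha$ is supported on $\{1,\dots,N\}$ and sums to zero on each class. The orthogonal projector $J$ onto these $\alpha$ satisfies $AJA^T=NS_w$. If $J\beta=0$, the squared distance from $(v,\sqrt\mu\,\beta)$ to that span is

$$\mu\|\beta\|^2+\min_{\alpha=J\alpha}\big(\|v-A\alpha\|^2+\mu\|\alpha\|^2\big)=\mu\|\beta\|^2+\mu\,v^T(NS_w+\mu I)^{-1}v. \tag{7}$$

Apply Eq. (7) to $\tilde a_{N+1}$ minus the augmented centroid of class $j$. Here $\|\beta\|^2=1+1/n_j$. By Lemma 2.1(a), NLDA on the augmented sequence is therefore the rule in Eq. (6).

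Next apply Eq. (7), with $N=n$, to the difference of two augmented centroids. The squared margin of class $i$ is at least $\mu\Delta_i^2/n$. The squared diameter of the augmented sequence is at most $R^2+2\mu$. The result follows from Theorem 3.1. ∎

With $\mu=R^2$ and all $\Delta_i\ge\Delta$, the fraction of mistakes is $O(k/\Delta^2)$. This order is again the best possible.

**Theorem 5.2** *Let $\mu=R^2$ and $2k\le\Delta^2\le n/2$. For every classifier, possibly randomized, there is a sequence of length $n$, with diameter at most $R$ and all $\Delta_i\ge\Delta$, on which $\mathbb EM/n\ge k/(18\Delta^2)$.*

**Proof** By scaling, take $R=\mu=1$. Let $L=\lfloor n/\Delta^2\rfloor-1$, so that $L\ge n/(3\Delta^2)$. For each $h\le k/2$, present in order:

- $L$ copies of $g_h+e_h$, with label $2h-1$;
- $L$ copies of $g_h-e_h$, with label $2h$;
- $L$ copies of $g_h$, each given one of these two labels by an independent fair coin.

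If $k$ is odd, add $g_0$ with label $k$. This uses at most $2kL\le n$ points. Complete the sequence with copies of $g_1+e_1$ labeled $1$.

The diameter is at most $1$, and any two centroids are at least $1$ apart. The matrix $nS_w$ is diagonal in the chosen basis. Its entries are at most $L$, because the sum of squares of a class about its centroid is at most that about its first point. Hence $\Delta_i^2\ge n/(L+1)\ge\Delta^2$.

Averaged over the coins, the number of mistakes is at least $\lfloor k/2\rfloor L/2\ge kn/(18\Delta^2)$. ∎

## 6. Comparative Studies

In this section, we examine the other methods compared by Ye and Xiong (2006). We now treat $R$ and $\rho$ as prescribed positive numbers. Let $\mathcal S(k,R,\rho)$ be the set of sequences with $k$ classes that satisfy C1⁺, have diameter at most $R$, and have margin at least $\rho$. On this set, NLDA and OLDA make at most $2240kR^2/\rho^2$ mistakes.

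### 6.1 Uncorrelated LDA

ULDA has the same column space as OLDA, so the next theorem isolates the effect of orthogonalization. The example is a sequential form of the masking effect known for least squares classifiers (Hastie et al., 2001).

**Theorem 6.1** *For all $n\ge k\ge3$ and $R,\rho>0$, there is a sequence of length $n$ in $\mathcal S(k,R,\rho)$, satisfying C2, on which ULDA errs in all $n-k$ counted rounds.*

**Proof** Let classes $1$ and $3$ be the single points $-\rho e_0$ and $\rho e_0$. Let each class $j\ge4$ be the single point $\rho g_j$. After these, present the points $(R/\sqrt2)e_l$, for $l=1,\dots,n-k+1$, all with label $2$.

The diameter is at most $R$. Projection onto the span of $e_0$ and the $g_j$ shows that the margin is at least $\rho$. The points are affinely independent, so a translation along a new coordinate gives C2. This translation changes no prediction, and we omit it in the calculation.

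Consider a counted round with $N$ training points. By Lemma 2.1, $G^TS_wG=0$. The $(k-1)\times k$ matrix $B=G^TH_b$ therefore satisfies $BB^T=I$. It annihilates the unit vector $w=(\sqrt{n_j/N})_j$, so $B^TB=I-ww^T$. If $\sum_j\alpha_j=0$, then the vector $(\alpha_j\sqrt{N/n_j})_j$ is orthogonal to $w$, and applying $B$ to it gives

$$\Big\|\sum_j\alpha_jG^Tc_j\Big\|^2=N\sum_j\frac{\alpha_j^2}{n_j}.$$

The new point $x$ is orthogonal to all training points. Hence $G^Tx=0=G^T(c_1+c_3)/2$. Its squared distance to class $1$ is $N/2$, while its squared distance to class $2$ is $N/2+N/n_2$. It is misclassified. ∎

Together with Theorem 3.1, this proves a worst-case form of the suggestion in Remark 1 of Ye and Xiong (2006). The orthogonalization step turns a method with no mistake bound into one whose bound has optimal order.

### 6.2 Regularized Orthogonal LDA

ROLDA selects $\lambda$ from a finite set of positive candidates. The next theorem applies to any such set fixed in advance, even if the selection is made with knowledge of the correct label. It also shows that the hypothesis on OLDA in Theorem 3.1 cannot simply be dropped.

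**Theorem 6.2** *Let $k\ge3$, $R\ge4\rho$, and $\lambda_0>0$. There is a sequence in $\mathcal S(k,R,\rho)$ on which ROLDA makes at least $(R/(4\rho))^{k-2}-1$ mistakes, whichever $\lambda\ge\lambda_0$ is used in each round. If C1⁺ is not required, there is also a sequence with the same bounds on diameter and margin on which OLDA makes at least this many mistakes.*

**Proof** Consider the ball of radius $R/2$ about the origin in $\operatorname{span}(e_1,\dots,e_{k-2})$. Let $Z$ be a maximal subset whose points are at least $2\rho$ apart. The balls of radius $2\rho$ about $Z$ cover this ball, so $|Z|\ge(R/(4\rho))^{k-2}$.

For parameters $L$ and $\eta\ge0$, first present the points

$$Le_j+(j+1)\rho e_0+\eta g_j\quad\text{with label }j+2,\qquad j=1,\dots,k-2.$$

Then, for each $z\in Z$, present $z$ with label $1$, followed by $z+\rho e_0$ with label $2$. The diameter is at most $R$. Projection onto the span of $e_0$ and the $g_j$ shows that the margin is at least $\rho$, and that C1⁺ holds if $\eta>0$.

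In any round after all classes have appeared, let $D=[c_2-c_1,\dots,c_k-c_1]$. For $\eta=0$, the columns of $D$ lie in $V=\operatorname{span}(e_0,\dots,e_{k-2})$. Their determinant in this basis is a polynomial in $L$ with leading term $\rho L^{k-2}$. Fix $L$ so that this determinant is nonzero in all of these finitely many rounds.

For $\eta=0$, both $S_b$ and $S_t$ then have range $V$. So OLDA and ROLDA have column space $V$ and preserve all distances between data points. The point $z+\rho e_0$ is at distance $\rho$ from $z$, and at distance at least $2\rho$ from every earlier point of class $2$. All $|Z|-1$ counted points of class $2$ are misclassified. This proves the claim for OLDA.

For general $\eta$, the column space of ROLDA is the range of $(I+\nu S_t)^{-1}D$, where $\nu=1/\lambda$. This matrix has full column rank and is continuous in $(\eta,\nu)\in[0,1]\times[0,1/\lambda_0]$. As $\eta\to0$, the projector onto its range therefore converges to the projector onto $V$, uniformly in $\nu$. The distance comparisons above are strict and finite in number, so they all persist for some $\eta>0$. ∎

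### 6.3 Support Vector Machines

We consider two linear hard-margin SVMs, both with intercepts. The first trains one machine for each pair of classes and predicts a class with the most votes. We use the standard fact that the maximum-margin hyperplane is the perpendicular bisector of a shortest segment between the two convex hulls (Bennett and Bredensteiner, 2000).

**Theorem 6.3** *Let $k\ge2$ and $R\ge4\rho$. There is a sequence in $\mathcal S(k,R,\rho)$ on which the one-against-one SVM makes at least $\lfloor k^2/4\rfloor\lfloor R^2/(16\rho^2)\rfloor$ mistakes.*

**Proof** Put $\sigma=R/\sqrt2$, $\eta=4\rho^2/\sigma$, and $L=\lfloor R^2/(16\rho^2)\rfloor$. Then $\eta\le\sigma$ and $L\eta^2\le2\rho^2$. Split the classes into sets $\mathcal I$ and $\mathcal J$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$.

First present $2\rho g_i$ with label $i$, for each $i\in\mathcal I$. Next present

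$$v_j=\rho g_j+\eta\sum_{h=1}^Le_{j,h}$$

with label $j$, for each $j\in\mathcal J$. Finally, for all $i\in\mathcal I$, $j\in\mathcal J$, and $h\le L$, present $x=2\rho g_i+\sigma e_{j,h}$ with label $i$. The diameter is at most $R$. Projection onto the span of the $g$'s gives the margin and C1⁺.

For such a point $x$,

$$\|x-v_j\|^2=5\rho^2+(\sigma-\eta)^2+(L-1)\eta^2\le\min\{\sigma^2-\rho^2,\ 7\rho^2+(\sigma-\eta)^2\}.$$

Let $l\ne j$, and let $q$ be the point nearest to $v_j$ in the current convex hull of class $l$. There are two cases.

- If $l=i$ or $l\in\mathcal J$, then $q^Te_{j,h}=0$. Hence $\|x-q\|^2\ge\sigma^2$.
- If $l\in\mathcal I\setminus\{i\}$, then $q^Te_{j,h}\le\eta$. Otherwise, lowering this coordinate to $\eta$ would give a nearer point of the hull. Hence $\|x-q\|^2\ge8\rho^2+(\sigma-\eta)^2$.

In both cases $x$ is strictly nearer to $v_j$ than to $q$. Class $j$ wins all of its comparisons, so $x$ is misclassified. ∎

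The joint SVM (Weston and Watkins, 1999) predicts a class with the largest score $F_j(x)=w_j^Tx+\theta_j$. It minimizes $\sum_j\|w_j\|^2$ subject to $F_{y_r}(a_r)-F_j(a_r)\ge1$ for all training points and all $j\ne y_r$. Any deterministic rule may be used to choose among optimal intercepts.

**Theorem 6.4** *Let $k\ge2$. There is a sequence in $\mathcal S(k,R,\rho)$, satisfying C2, on which the joint SVM makes at least*

$$\frac{(k^3-k)R^2}{300\rho^2}-\frac k5$$

*mistakes.*

**Proof** Put $\sigma=R/\sqrt5$ and $o_j=j\rho e_0$. Each class $j$ will always have one *spare* training point of the form $o_j+\sigma e$. Begin by presenting one spare point for each class, each on a new coordinate.

Suppose that the current scores satisfy $(F_j-F_l)(o_j)<1/2$ for some $j\ne l$. Let $o_j+\sigma e$ be the spare point of class $j$. Present

$$x=o_j-\sigma e+\sigma e'$$

with label $j$, where $e'$ is a new coordinate. The optimal weights lie in the span of the training points, so they are orthogonal to $e'$. Hence

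$$(F_j-F_l)(x)=2(F_j-F_l)(o_j)-(F_j-F_l)(o_j+\sigma e)<0,$$

and $x$ is misclassified. Then present $o_j+\sigma e''$, with $e''$ new, as the next spare point of class $j$. Call this one step.

Every point introduces a new coordinate, so C2 holds. The diameter is at most $\sqrt5\sigma=R$. Projection onto $e_0$ shows that the margin is at least $\rho$.

After $T$ steps, the following solution is feasible. Take all intercepts to be zero. Give $w_j$ the entry $1/\sigma$ on each coordinate introduced by a spare point of class $j$, the entry $2/\sigma$ on each coordinate $e'$ of class $j$, and zero elsewhere. Each training point then has score $1$ for its own class and $0$ for the others. The optimum therefore satisfies

$$\sum_j\|w_j\|^2\le\frac{k+5T}{\sigma^2}. \tag{8}$$

If no further step is possible, then $(F_j-F_{j+1})(o_j)\ge1/2$ and $(F_{j+1}-F_j)(o_{j+1})\ge1/2$ for all $j<k$. Adding these gives $(w_{j+1}-w_j)^Te_0\ge1/\rho$. Consequently,

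$$\sum_j\|w_j\|^2\ge\frac1k\sum_{i<j}\big((w_j-w_i)^Te_0\big)^2\ge\frac{k^3-k}{12\rho^2}.$$

By Eq. (8), the steps can continue until $T$ reaches the stated bound. ∎

## 7. Conclusions

We have shown that NLDA makes $O(kR^2/\rho^2)$ mistakes on every sequence with positive margin. For $\rho\le R/2$ and unrestricted dimension, no classifier improves this guarantee by more than a constant factor. OLDA has the same guarantee when the piles are affinely independent. The guarantee is lost if the orthogonalization step is omitted, or if OLDA is regularized with a parameter bounded away from zero. The rule in Eq. (6) gives a form of regularization that has a bound of optimal order.

These are worst-case statements in terms of the distances between piles. They do not rank the methods on a given data set, and they do not conflict with the experiments of Ye and Xiong. The SVM bounds concern hard margins only. The best leading constant for $k\ge3$, and whether NLDA attains it, remain open.
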